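# Sample-Optimal Boosting by a Single Weighted Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a booster can have optimal sample complexity and still return a single weighted majority vote. Suppose that a memoryless weak learner always has advantage $\gamma$ and uses a class of VC dimension $d$. Given $m$ examples, we run an ordinary dual-ascent booster on $\lceil\ln^2 m\rceil$ random halves of the sample and average its normalized coefficients. The resulting vote has expected error $O(d/(\gamma^2m))$. An additional selection step gives a vote whose error is $O((d/\gamma^2+\ln(1/\delta))/m)$ with probability $1-\delta$, matching the known worst-case lower bound for arbitrary learners. We derive these results from a theorem on averaging in convex problems whose scale-sensitive dimension decays with an exponent greater than one. For non-separable data, the same theorem gives a logarithm-free bound on the expected error in terms of the best squared hinge loss.

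## 1 Introduction

Boosting can be viewed as a game in which a booster weights the training examples and a weak learner answers with hypotheses. Shalev-Shwartz and Singer [20] showed that the coefficients of these hypotheses are the dual variables of a convex problem, and that boosting ascends the dual objective. They closed by conjecturing that this view would lead to boosters that generalize better. Whatever complexity function and steps are used, such a booster returns a weighted vote, $\operatorname{sign}(\sum_t\alpha_th_t)$. The question behind their conjecture is therefore how well a weighted vote can generalize.

The answer is known when the output is unrestricted. With $m$ examples, advantage $\gamma$, and a base class of VC dimension $d$, the best error that can be guaranteed with probability $1-\delta$ is of order
$$\frac{d}{\gamma^2m}+\frac{\ln(1/\delta)}{m}. \tag{1}$$
The lower bound is for a worst-case class, with $\gamma$ below a constant and not exponentially small in $d$ [18]. The known boosters that attain Eq. (1) return a majority of majorities. AdaBoost provably loses a logarithmic factor [15], and to our knowledge every earlier guarantee for a single vote falls short of Eq. (1).

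In this paper we close the gap. We run the booster of [20] on random halves of the sample and average the normalized dual variables. The average is again a single vote, and its expected error is $O(d/(\gamma^2m))$. The procedure knows neither $d$ nor $\gamma$, and it makes $O(\gamma^{-2}\ln^3m)$ calls to the weak learner. Selecting one of $O(\ln(2/\delta))$ such votes gives Eq. (1). As in earlier optimal boosters, the weak learner is assumed to keep no memory between calls.

Averaging is harder to analyze than taking a majority. A majority fails at a point only if half of its voters fail there. An average of votes with margins of order $\gamma$ can be overturned by a $\gamma$ fraction of them. However, the dimension that governs failures of depth $\theta\gamma$ is smaller by a factor of $\theta^2$. We exploit this by tracking a moment of the excess loss whose order lies strictly between one and two. An order above one lets averaging remove the logarithm, and an order below two keeps deep failures under control.

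Sec. 2 collects two elementary tools, and Sec. 3 defines the convex problems that we study. The averaging template appears in Sec. 4 and its analysis in Sec. 5. We apply it to boosting in Sec. 6 and to non-separable data in Sec. 7. Earlier work, including the ideas that we borrow, is discussed in Sec. 8. The remaining proofs are in the appendices.

## 2 Mathematical Background

We write $[k]=\{1,\dots,k\}$, $[u]_+=\max\{u,0\}$, and
$$\Lambda(s)=\ln^2(e+s),\qquad s\ge0 .$$
The function $\Lambda$ is increasing, concave, and at least $1$. It satisfies $\Lambda(2s)\le2\Lambda(s)$ and $\Lambda(st)\le2\Lambda(s)+2\Lambda(t)$. The letter $C$ denotes a constant that may change from line to line and depends only on the exponents $p$ and $a$ introduced below. We make the usual assumption that all sets and suprema that arise are measurable.

A *partial vector* is an element of $\{0,1,*\}^N$. A *completion* replaces each $*$ by a bit. A set of partial vectors *shatters* $I\subseteq[N]$ if every pattern in $\{0,1\}^I$ is the restriction of one of its members. Our first lemma is the disambiguation bound of Alon, Hanneke, Holzman and Moran [4], written so that only the ratio $N/\Delta$ enters the logarithm.

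**Lemma 1** *Let $\Delta>0$, and let $P$ be a non-empty set of partial vectors of length $N$ that shatters no set of more than $\Delta$ coordinates. Then there is a set $U\subseteq\{0,1\}^N$ that contains a completion of every member of $P$ and satisfies $\ln|U|\le6\Delta\,\Lambda(N/\Delta)$.*

The second lemma says that an average is large only if its mean is large or one of its terms is very large.

**Lemma 2** *Let $X_1,\dots,X_b$ be i.i.d. non-negative random variables with mean $\nu$, let $\bar X$ be their average, and let $1<a\le2$. Then*
$$\text{(i)}\ \ \mathbb E\bar X^a\le\nu^a+b^{1-a}\,\mathbb EX_1^a,\qquad\text{(ii)}\ \ \mathbb P(\bar X\ge1)\le2\nu^a+b\,\mathbb P(X_1>b/2).$$

Both lemmas are proved in Appendix A.

## 3 Convex Learning Problems

A convex learning problem consists of a convex set $\Omega$, a set $Z$ of examples, and a loss $\ell:\Omega\times Z\to\mathbb R_+$ that is convex in its first argument. Examples are drawn independently from an unknown distribution $\mu$.

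For $\theta>0$, let $\dim(\theta)$ be the largest $k$ for which there are examples $z_1,\dots,z_k$ with the following property. For every $I\subseteq[k]$, some $\omega\in\Omega$ has $\ell(\omega;z_i)\ge\theta$ for $i\in I$ and $\ell(\omega;z_i)\le\theta/2$ for $i\notin I$. Our only structural assumption is that, for some $D\ge1$ and $p\in(1,2]$,
$$\dim(\theta)\le D\,\theta^{-p}\qquad\text{for all }\theta\ge1 . \tag{2}$$

A *base learner* $\mathcal A$ is a fixed, possibly randomized, map from $Z^n$ to $\Omega$. Its *training loss* is
$$\tau=\mathbb E\,\frac1n\sum_{i=1}^n\ell\big(\mathcal A(z_1,\dots,z_n);z_i\big)^p , \tag{3}$$
which we assume to be finite. We do not assume that $\mathcal A$ is stable or regularized. Among the vectors that fit its input, it may return the one that generalizes worst.

## 4 A Template Algorithm

The template receives a sample $S$ of $m\ge4$ examples and an integer $K$. Let $n=\lfloor m/2\rfloor$.

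1. For each $k\in[K]$, independently, choose a uniformly random sequence of $n$ distinct positions of $S$. Run $\mathcal A$ on the examples in these positions, with fresh randomness, and call the result $\omega_k$.
2. Return $\bar\omega=\frac1K\sum_{k=1}^K\omega_k$.

Since $\Omega$ is convex, $\bar\omega$ belongs to $\Omega$.

## 5 Analysis

We assume Eq. (2) throughout this section. We begin with a uniform convergence bound inside a fixed set $A$. Its logarithm involves the expected number of examples in $A$, rather than the whole sample size.

**Lemma 3** *Let $B$ be a sequence of $k$ independent examples, and let $\omega$ be a random element of $\Omega$ that may depend on $B$ in any way. Let $R=D+\mathbb E\sum_{z\in B}\ell(\omega;z)^p$ be finite. Fix $A\subseteq Z$ and put $s=k\mu(A)/R$. Then, for every $\theta\ge1$,*
$$\frac kR\;\mathbb E\,\mu\{z\in A:\ell(\omega;z)\ge\theta\}\ \le\ 44\,\theta^{-p}\Lambda(\theta^ps). \tag{4}$$

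**Proof** Let $\Delta=R\theta^{-p}$, so that $\dim(\theta)\le\Delta$. Write $B=(z_1,\dots,z_k)$, draw further independent examples $z_1',\dots,z_k'$, and define
$$W=\sup_{\omega'\in\Omega}\ \sum_{i=1}^k\Big(\mathbf 1\{z_i'\in A,\ \ell(\omega';z_i')\ge\theta\}-2\cdot\mathbf 1\{z_i\in A,\ \ell(\omega';z_i)>\theta/2\}\Big).$$
The expected number of indices $i$ with $\ell(\omega;z_i)>\theta/2$ is at most $(2/\theta)^pR\le4\Delta$. Substituting $\omega'=\omega$ therefore gives
$$k\,\mathbb E\,\mu\{z\in A:\ell(\omega;z)\ge\theta\}\le8\Delta+\mathbb EW .$$

The value of $\mathbb EW$ is unchanged if each pair $(z_i,z_i')$ is swapped according to an independent fair coin. Fix the $2k$ examples before swapping, and let $N$ be the number of positions whose example lies in $A$. Each $\omega'$ defines a partial vector on these positions. Its entry is $1$ where the loss is at least $\theta$, is $0$ where the loss is at most $\theta/2$, and is $*$ otherwise. Let $U$ be the set of completions given by Lemma 1, extended by zeros to the other positions.

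On the positions in $A$, a completion lies between the indicators of $\ell\ge\theta$ and of $\ell>\theta/2$. Hence
$$W\le\max_{u\in U}\sum_{i=1}^k(u_i'-2u_i),$$
where $(u_i,u_i')$ are the entries of $u$ on the $i$th pair after swapping. Over the $i$th coin we have $\mathbb E\,e^{(u_i'-2u_i)/3}\le1$. This is clear when the two entries are equal, and otherwise the expectation is $(e^{1/3}+e^{-2/3})/2<1$. By Jensen's inequality, the expectation of $W$ over the coins is at most $3\ln|U|\le18\Delta\Lambda(N/\Delta)$.

Finally, $\mathbb EN/\Delta=2\theta^ps$. The concavity of $\Lambda$ gives $\mathbb EW\le36\Delta\Lambda(\theta^ps)$. Since $\Lambda\ge1$, Eq. (4) follows. ∎

Apply the lemma with $A=Z$ to a single run $\omega=\mathcal A(B)$. Then $k=n$ and $R=R_0:=D+n\tau\ge1$. For an independent test example $z$ and $\theta\ge1$, we get
$$\mathbb P\big(\ell(\omega;z)\ge\theta\big)\le\frac{88R_0}{n}\,\theta^{-p}\big(\Lambda(\theta^p)+\Lambda(n)\big). \tag{5}$$
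Multiplying by $a(\theta-1)^{a-1}$ and integrating gives, for $1<a<p$,
$$\mathbb E\,[\ell(\omega;z)-1]_+^a\le\frac{CR_0}{n}\,\Lambda(n). \tag{6}$$
Our task is to remove the factor $\Lambda(n)$. The next lemma shows that it disappears if the expectation over the training examples is taken before raising to the power $a$.

**Lemma 4** *In the setting of Lemma 3, let $\phi(z)=\mathbb E\,[\ell(\omega;z)-1]_+$. Then, for $1<a<p$,*
$$\int\phi^a\,d\mu\le\frac{CR}{k}.$$

**Proof** Fix $u>0$ and $q\in(1,p)$. The set $A=\{\phi>u\}$ is not random, so Lemma 3 applies to it. Let $s=k\mu(A)/R$. The left-hand side of Eq. (4) is also at most $s$. There is a constant $c_q$ such that $\min\{x,44\Lambda(x)\}\le c_q\,x^{1-1/q}$ for all $x\ge0$. Therefore
$$us\le\frac kR\int_A\phi\,d\mu\le\int_1^\infty\theta^{-p}\min\{\theta^ps,\ 44\Lambda(\theta^ps)\}\,d\theta\le c_q\,s^{1-1/q}\int_1^\infty\theta^{-p/q}\,d\theta .$$
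The last integral is finite because $q<p$. Solving for $s$ gives
$$\mu\{\phi>u\}\le c_{p,q}\,\frac Rk\,u^{-q}.$$
Now write $\int\phi^a\,d\mu=\int_0^\infty au^{a-1}\mu\{\phi>u\}\,du$. Use $q=(1+a)/2$ for $u\le1$ and $q=(a+p)/2$ for $u>1$. Both resulting integrals converge. ∎

The template cannot average over fresh samples, because its runs share most of their data. Our main lemma shows that overlapping halves of one sample do as well, up to a constant.

**Lemma 5** *Let $F(z)=\mathbb E\big[\,[\ell(\omega_1;z)-1]_+\ \big|\ S\,\big]$. Then, for $1<a<p$,*
$$\mathbb E\int F^a\,d\mu\le\frac{CR_0}{n}.$$

**Proof** We compare the template with an average over a tree of subsamples. The tree is used only in the proof.

Let $b$ be the least integer with $b^{1-a}\le1/4$. For $j\ge1$ put $n_j=\lfloor n/(b2^j)\rfloor$, and let $J\ge0$ be the number of indices with $n_j\ge1$. Then
$$n_j\ge\frac{n}{b\,2^{j+1}}\quad(1\le j\le J),\qquad 2^{-J}\le\frac{2b}{n},\qquad b\sum_{j=1}^Jn_j\le n .$$
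Using fixed, disjoint sets of positions in $S$, form one block $B_0$ of size $n-\sum_{j=1}^Jn_j$. For each level $j\in[J]$, also form $b$ blocks $B_{j,1},\dots,B_{j,b}$ of size $n_j$. This requires at most $2n\le m$ positions. Every $\sigma\in[b]^J$ determines a sequence of $n$ examples,
$$S_\sigma=(B_0,B_{1,\sigma_1},\dots,B_{J,\sigma_J}).$$
For a prefix $v\in[b]^j$, define
$$G_v(z)=\mathbb E\big[\,[\ell(\mathcal A(S_\sigma);z)-1]_+\ \big|\ S\,\big],$$
where $\sigma$ is a uniformly random extension of $v$. By symmetry, $M_j=\mathbb E\int G_v^a\,d\mu$ depends only on the length $j$ of $v$.

If $S$ is permuted uniformly at random, each $S_\sigma$ occupies a uniformly random sequence of $n$ distinct positions. Thus $F$ is the average of $G_\emptyset$ over all permutations of $S$. A permutation does not change the distribution of $S$, so Jensen's inequality gives
$$\mathbb E\int F^a\,d\mu\le M_0 .$$

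We now relate consecutive levels. Fix $j\in[J]$ and $v\in[b]^{j-1}$, and condition on all blocks outside level $j$. For each $z$, the values $G_{(v,1)}(z),\dots,G_{(v,b)}(z)$ are obtained by applying the same function to $B_{j,1},\dots,B_{j,b}$. They are therefore conditionally i.i.d., and their average is $G_v(z)$.

Their conditional mean is the function $\phi$ of Lemma 4, applied under the conditional distribution. Here $B=B_{j,1}$ and $\omega=\mathcal A(S_\sigma)$, where $\sigma$ is a random extension of $(v,1)$. The quantity $R$ in that lemma depends on the conditioned blocks. Since $B_{j,1}$ is part of $S_\sigma$, and $S_\sigma$ is an i.i.d. sample of size $n$, we have $\mathbb ER\le D+n\tau=R_0$.

Apply Lemma 2(i) at each $z$, integrate over $z$, use Lemma 4, and remove the conditioning. This gives
$$M_{j-1}\le\frac14M_j+\frac{CR_0}{n_j}. \tag{7}$$
At the last level, Jensen's inequality and Eq. (6) give $M_J\le CR_0\Lambda(n)/n$. Unrolling Eq. (7), we obtain
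$$M_0\le4^{-J}M_J+\sum_{j=1}^J4^{1-j}\,\frac{CR_0}{n_j}\le\frac{CR_0}{n}\left(\frac{4b^2\Lambda(n)}{n^2}+8b\sum_{j\ge1}2^{-j}\right).$$
The expression in parentheses is bounded by a constant that depends only on $a$. ∎

It remains to pass from all halves of the sample to $K$ random ones.

**Theorem 1** *Assume Eq. (2), and run the template with any base learner whose training loss is $\tau$. Let $z$ be an independent test example. Probabilities and expectations below are over $S$, the algorithm, and $z$.*

*(a) If $K\ge(\ln m)^{2/(p-1)}$, then*
$$\mathbb P\big(\ell(\bar\omega;z)\ge2\big)\le C\Big(\tau+\frac Dm\Big).$$

*(b) If $1<a<p$ and $K\ge(\ln m)^{2/(a-1)}$, then*
$$\mathbb E\,[\ell(\bar\omega;z)-1]_+^a\le C\Big(\tau+\frac Dm\Big).$$

**Proof** Let $X_k=[\ell(\omega_k;z)-1]_+$. Given $S$ and $z$, these variables are i.i.d. with mean $F(z)$. By convexity, $[\ell(\bar\omega;z)-1]_+\le\bar X$. Note also that $R_0/n\le3(\tau+D/m)$ and $\Lambda(n)\le4\ln^2m$.

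For part (b), Lemma 2(i), Lemma 5 and Eq. (6) give
$$\mathbb E\bar X^a\le\frac{CR_0}{n}\big(1+K^{1-a}\Lambda(n)\big)\le\frac{CR_0}{n}.$$

For part (a), set $a=(1+p)/2$ and $\theta=1+K/2$. Lemma 2(ii), Lemma 5 and Eq. (5) give
$$\mathbb P(\bar X\ge1)\le2\,\mathbb E\!\int F^a\,d\mu+K\,\mathbb P\big(\ell(\omega_1;z)\ge\theta\big)\le\frac{CR_0}{n}\Big(1+\theta^{1-p}\Lambda(\theta^p)+\theta^{1-p}\Lambda(n)\Big).$$
The second term in parentheses is bounded because $p>1$. The third is bounded by the choice of $K$. ∎

The condition $p>1$ cannot be relaxed to $p=1$, even for arbitrarily large $K$. An example is given in Appendix C.

## 6 Application to Boosting

Let $\mathcal H$ be a class of functions from $\mathcal X$ to $[-1,1]$, and let the examples $(x,y)$ be labeled by a target function into $\{\pm1\}$. A *weak learner with advantage* $\gamma\in(0,\frac12]$ receives any finite list of correctly labeled examples and a distribution $\mathbf w$ on the list. It returns $h\in\mathcal H$ such that
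$$\sum_iw_i\,y_i\,h(x_i)\ge2\gamma .$$
For binary hypotheses this means a weighted error of at most $\frac12-\gamma$. The weak learner may be randomized, and it may choose adversarially among the admissible hypotheses. We require it to be *memoryless*, meaning that the distribution of its output depends only on its current input. A real-valued function $g$ errs on $(x,y)$ when $yg(x)\le0$.

Let $\Omega$ be the convex hull of $\mathcal H\cup-\mathcal H$. Following [3], let $\mathrm{VC}_\beta(\mathcal H)$ be the largest number of points on which every sign pattern is realized with margin at least $\beta$ by a member of $\Omega$. We assume that, for some $V\ge1$ and $p\in(1,2]$,
$$\mathrm{VC}_\beta(\mathcal H)\le V\beta^{-p}\qquad\text{for all }\beta>0. \tag{8}$$

Every $\{\pm1\}$-valued class of VC dimension $d\ge1$ satisfies Eq. (8) with $p=2$ and $V=O(d)$. To see this, take any $k$ points and independent uniform signs $\varepsilon_i$. Dudley's chaining bound [22, Sec. 8.3] states that
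$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i=1}^k\varepsilon_ih(x_i)\Big|=O(\sqrt{dk}).$$
If every sign pattern is realized with margin $\beta$, the left-hand side is at least $\beta k$. Hence $k=O(d/\beta^2)$.

For a margin parameter $\rho\in(0,1]$ we use the hinge loss
$$\ell(g;(x,y))=4\,[1-yg(x)/\rho]_+ . \tag{9}$$
It vanishes when $yg(x)\ge\rho$, and it is at least $2$ exactly when $yg(x)\le\rho/2$.

**Lemma 6** *Under Eq. (8), the loss in Eq. (9) satisfies Eq. (2) with $D=V(16/\rho)^p$.*

**Proof** A loss of at most $\theta/2$ means $yg(x)\ge\rho(1-\theta/8)$. A loss of at least $\theta$ means $yg(x)\le\rho(1-\theta/4)$. Take $k$ examples as in the definition of $\dim(\theta)$, and let $g_I$ be the function associated with $I\subseteq[k]$. Then $g=(g_{[k]\setminus I}-g_I)/2$ belongs to $\Omega$. It satisfies $y_ig(x_i)\ge\rho\theta/16$ on $I$ and $y_ig(x_i)\le-\rho\theta/16$ off $I$. Since $I$ is arbitrary, $k\le\mathrm{VC}_{\rho\theta/16}(\mathcal H)$. ∎

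Our base learner is the dual-ascent booster of [20, Sec. 8], with the relative entropy as its complexity function. On $n\ge2$ examples, the conjugate of this function is $f^*(\boldsymbol\eta)=\ln(\frac1n\sum_ie^{\eta_i})$. Start from $\boldsymbol\eta_1=\mathbf 0$. At trial $t$, call the weak learner with $\mathbf w_t=\nabla f^*(\boldsymbol\eta_t)$, receive $h_t$, and set
$$v_{t,i}=y_ih_t(x_i),\qquad\alpha_t=\langle\mathbf w_t,\mathbf v_t\rangle,\qquad\boldsymbol\eta_{t+1}=\boldsymbol\eta_t-\alpha_t\mathbf v_t .$$
Stop at the first $T$ for which $\sum_{t\le T}\alpha_t^2\ge4\ln n$, and return $g=\sum_t\alpha_th_t/\sum_t\alpha_t$.

**Lemma 7** *This booster makes at most $\lceil\gamma^{-2}\ln n\rceil$ calls, and $y_ig(x_i)\ge\gamma/2$ for all $i\in[n]$.*

**Proof** The first claim follows from $\alpha_t\ge2\gamma$. By Hoeffding's lemma,
$$f^*(\boldsymbol\eta_{t+1})-f^*(\boldsymbol\eta_t)=\ln\sum_iw_{t,i}\,e^{-\alpha_tv_{t,i}}\le-\alpha_t^2/2 .$$
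Sum over $t$, and use $f^*(\mathbf 0)=0$ and $f^*(\boldsymbol\eta)\ge\eta_i-\ln n$. For every $i$ we obtain
$$\sum_t\alpha_tv_{t,i}\ge\frac12\sum_t\alpha_t^2-\ln n\ge\frac14\sum_t\alpha_t^2\ge\frac\gamma2\sum_t\alpha_t .$$
This proves the second claim. ∎

**Theorem 2** *Assume Eq. (8) and a memoryless weak learner with advantage $\gamma$. The following statements hold for every distribution on $\mathcal X$.*

*(a) For $m\ge4$, run the template with the booster above and $K=\lceil(\ln m)^{2/(p-1)}\rceil$. It makes at most $K\lceil\gamma^{-2}\ln m\rceil$ calls and returns a convex combination $\bar g$ of the hypotheses it receives. Over the sample, the algorithm, and a test example,*
$$\mathbb P\big(y\,\bar g(x)\le\gamma/4\big)\le\frac{CV}{\gamma^p\,m}.$$

*(b) For $m\ge12$ and $\delta\in(0,1)$, there is a booster that is given $\gamma$ and $\delta$ and makes at most $\lceil\log_2(3/\delta)\rceil K\lceil\gamma^{-2}\ln m\rceil$ calls. It returns an unweighted vote of at most $\lceil32\gamma^{-2}\ln m\rceil$ of the hypotheses it receives, with repetitions allowed. With probability at least $1-\delta$, the error of this vote is at most*
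$$C\,\frac{V\gamma^{-p}+\ln(1/\delta)}{m}.$$

**Proof** Since the weak learner is memoryless, the booster is a base learner in the sense of Sec. 3. Take $\rho=\gamma/2$ in Eq. (9). Lemma 7 gives $\tau=0$, and Lemma 6 gives $D=V(32/\gamma)^p$. Part (a) now follows from Theorem 1(a).

For part (b), let $k=\lfloor m/3\rfloor$ and consider the following learner on $k$ examples. Compute $\bar g$ as in part (a). Then draw $N=\lceil32\gamma^{-2}\ln k\rceil$ hypotheses independently according to the coefficients of $\bar g$, and return their unweighted vote.

If $y\bar g(x)>\gamma/4$, Hoeffding's inequality shows that this vote errs on $(x,y)$ with probability at most $e^{-N\gamma^2/32}\le1/k$. Its expected error is therefore at most $(CV\gamma^{-p}+1)/k$ for every distribution on $\mathcal X$. Lemma 8 in Appendix B runs such a learner $\lceil\log_2(3/\delta)\rceil$ times, using $3k$ examples in total. It selects one of the outputs and gives the stated bound. ∎

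**Corollary 1** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, and let the weak learner be memoryless with advantage $\gamma$. A single vote attains expected error $O(d/(\gamma^2m))$ using $O(\gamma^{-2}\ln^3m)$ calls. A single vote also attains Eq. (1), up to an absolute constant and with probability at least $1-\delta$, using $O(\gamma^{-2}\ln^3m\,\ln(2/\delta))$ calls.*

Theorem 2 is also optimal for individual classes that obey a power law. The quantity $\mathrm{VC}_\beta(\mathcal H)$ at $\beta=\Theta(\gamma)$ characterizes the sample complexity of weak-to-strong learning with unrestricted output [8]. A single vote thus has the optimal rate whenever $\mathcal H$ is closed under negation and $\mathrm{VC}_\beta(\mathcal H)=\Theta(\beta^{-p})$ for some $p\in(1,2]$. For example, halfspaces in a fixed dimension $r\ge2$ have $p=2r/(r+1)$ [3].

## 7 Application to Non-Separable Data

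Theorem 1 does not require the base learner to fit its input. We can therefore drop the weak learning assumption and allow an arbitrary distribution on $\mathcal X\times\{\pm1\}$. For $\rho\in(0,1]$, define
$$L_\rho=\inf_{g\in\Omega}\ \mathbb E\,[1-yg(x)/\rho]_+^2 .$$

**Theorem 3** *Let $\mathcal H$ be a binary class of VC dimension $d\ge1$. Suppose that the base learner minimizes $\frac1n\sum_i[1-y_ig(x_i)/\rho]_+^2$ over $\Omega$ to within $\epsilon$. For $m\ge4$ and $K=\lceil\ln^2m\rceil$, the template returns $\bar g\in\Omega$ such that, over the sample, the algorithm, and a test example,*
$$\mathbb P\big(y\,\bar g(x)\le\rho/2\big)\le C\Big(L_\rho+\epsilon+\frac{d}{\rho^2m}\Big),$$
*where $C$ is an absolute constant.*

**Proof** Use Eq. (9) with $p=2$. The expected infimum of the empirical loss is at most the infimum of the expected loss, so $\tau\le16(L_\rho+\epsilon)$. Lemma 6 gives $D=O(d/\rho^2)$. Apply Theorem 1(a). ∎

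This base learner can also be implemented by boosting, provided that the weak learner returns a member of $\mathcal H\cup-\mathcal H$ with the largest weighted correlation. One such call performs one Frank–Wolfe step. After $T$ steps the optimization error is at most $2C_f/(T+2)$, where $C_f$ is the curvature constant of the objective [16]. Here $C_f\le8/\rho^2$. Thus $T=m$ gives $\epsilon\le16/(\rho^2m)$, which is absorbed by the last term of the bound.

For a finite class, a bound of this form with $\ln(2|\mathcal H|)$ in place of $d$ follows from the second regret bound of [20] by an online-to-batch conversion. That route is unavailable for general VC classes, which need not be learnable online. The smooth-loss bounds of Srebro, Sridharan and Tewari [21] do apply to such classes, but carry polylogarithmic factors in $m$. Theorem 3 removes these factors from the bound on the classification error, with a constant multiplying $L_\rho$.

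## 8 Related Work and Discussion

Generalization bounds for votes go back to Freund and Schapire [10] and to the margin theory of Schapire, Freund, Bartlett and Lee [19]. Larsen and Ritzert [18] established the optimal rate in Eq. (1), using a majority of the signs of many votes. Later work simplified this outer majority, through bagging [17] and through a constant number of voters [14, 13]. Da Cunha, Larsen and Zou [8] obtained the corresponding rate in terms of $\mathrm{VC}_\beta$, again with an outer majority.

For a single vote, Høgsgaard, Larsen and Ritzert [15] proved that AdaBoost and several of its variants lose a logarithmic factor. Da Cunha, Larsen and Ritzert [7] studied the gap between votes and unrestricted learners. They reduced it to one logarithm in $m$, with a worse dependence on $\gamma$. Høgsgaard and Larsen [13] sharpened the margin bounds. Høgsgaard [12] then determined the error of AdaBoost, whose leading term is $d\ln(\gamma^2m/d)/(\gamma^2m)$. Corollary 1 removes this last logarithm.

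Restricting the form of the output is not free in general. Bousquet, Hanneke, Moran and Zhivotovskiy [5] show that for some classes every proper learner pays a logarithmic factor.

The template is Breiman's bagging [6], with sampling without replacement. Our proof also borrows the following ideas.

- Geometrically shrinking blocks come from Hanneke's optimal PAC learner [11].
- Larsen [17] analyzed bagging by comparing it with recursive families of subsamples.
- Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [2] applied uniform convergence inside the level sets of the pointwise error probability. Lemma 4 adapts their device to unbounded losses.
- Lemma 1 is from [4], and Lemma 7 follows the analysis in [20].
- Lemma 8 uses the two-martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]. See [9] for related reductions.

The new ingredient is the fractional-moment recursion in Lemma 5. It controls failures of every depth at once, which is what allows an average to replace a majority.

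Several questions remain. We use $O(\ln^2m)$ times as many calls as AdaBoost, and we do not know whether a sample-optimal vote can match its number of calls. Our high-probability bound uses a selection step, and we have not proved it for the plain average. Finally, we do not know whether a single vote can attain the rate $\mathrm{VC}_{\Theta(\gamma)}(\mathcal H)/m$ for every class, without a decay condition such as Eq. (8).

## A Technical Proofs

**Proof of Lemma 1** For real $r>0$, the number of subsets of $[N]$ with at most $r$ elements is at most
$$\exp\big(2r\ln(e+N/r)\big). \tag{10}$$
Indeed, this number is at most $(eN/r)^r$ if $r\le N$, and at most $e^r$ otherwise.

For $Q\subseteq P$, let $s(Q)$ be the number of sets shattered by $Q$. Thus $s(\emptyset)=0$, and $s(Q)\ge1$ for non-empty $Q$. Fix a coordinate $i$, and let $Q_0$ and $Q_1$ consist of the members of $Q$ with entries $0$ and $1$ there. A set shattered by either subclass does not contain $i$. If $I$ is shattered by both, then $Q$ shatters both $I$ and $I\cup\{i\}$. Hence $s(Q)\ge s(Q_0)+s(Q_1)$.

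To complete $u\in P$, start with $Q=P$ and scan the coordinates in order. At coordinate $i$, guess the bit $c$ that maximizes $s(Q_c)$, breaking ties in favor of $0$. If $u_i=1-c$, record a mistake, write $1-c$, and replace $Q$ by $Q_{1-c}$. Otherwise, write $c$ and keep $Q$.

The written vector is a completion of $u$, and it is determined by the positions of the mistakes. The set $Q$ always contains $u$, and each mistake reduces $s(Q)$ by at least half. By Eq. (10), the number of mistakes is at most
$$\log_2s(P)\le r:=3\Delta\ln(e+N/\Delta).$$
Since $r\ge\Delta$, a second application of Eq. (10) bounds the number of written vectors by $\exp(6\Delta\Lambda(N/\Delta))$. ∎

**Proof of Lemma 2** The function $x\mapsto x^{a-1}$ is concave and subadditive on $\mathbb R_+$. By symmetry,
$$\mathbb E\bar X^a=\mathbb E\big[X_1\bar X^{a-1}\big]\le\mathbb E\big[X_1(X_1/b)^{a-1}\big]+\mathbb E\Big[X_1\Big(\frac1b\sum_{j\ne1}X_j\Big)^{a-1}\Big].$$
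Independence and Jensen's inequality bound the last term by $\nu^a$. This proves (i).

For (ii), suppose that $\bar X\ge1$ and that every $X_i$ is at most $b/2$. Then $\sum_{j\ne i}X_j\ge b/2$ for every $i$, so $\sum_i\sum_{j\ne i}X_iX_j\ge b^2/2$. By Markov's inequality, this event has probability at most $\min\{1,2\nu^2\}\le2\nu^a$. A union bound covers the event that some $X_i$ exceeds $b/2$. ∎

## B From Expected Error to High Probability

**Lemma 8** *Fix a target function. Suppose that a randomized learner on $k$ examples has expected error at most $M/k$ for every distribution on $\mathcal X$, where $M\ge1$. Given $3k$ examples and $\delta\in(0,1)$, one can run it $L=\lceil\log_2(3/\delta)\rceil$ times and select one of its outputs so that, with probability at least $1-\delta$, the error is $O((M+\ln(1/\delta))/k)$.*

**Proof** For a multiset $S$ of correctly labeled examples, let $\psi(S;z)$ be the probability that the learner errs on $z$ when trained on $k$ independent uniform draws from $S$.

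Let $S=\{z_1,\dots,z_{t+1}\}$ with $t\ge k$, and apply the assumption to the uniform distribution on $S$. The draws avoid position $i$ with probability $(t/(t+1))^k\ge1/e$. Conditioned on this event, they are independent uniform draws from the multiset $S^{-i}$ of the other examples. Therefore
$$\frac1{t+1}\sum_{i=1}^{t+1}\psi(S^{-i};z_i)\le\frac{3M}{k}. \tag{11}$$

Now let $z_1,\dots,z_{3k}$ be the given sample. For $k\le t<2k$, define
$$Y_t=\psi(\{z_1,\dots,z_t\};z_{t+1}),\qquad r_t=\mathbb E[Y_t\mid z_1,\dots,z_t].$$
We use the inequalities $e^x\le1+2x$ and $e^{-x}\le1-x/2$, which hold on $[0,1]$.

Condition on the multiset $\{z_1,\dots,z_{t+1}\}$ and on all later examples. This determines $Y_s$ for every $s>t$. By exchangeability and Eq. (11), the conditional mean of $Y_t$ is at most $3M/k$. Removing the factors in the order $t=k,k+1,\dots$ gives
$$\mathbb E\exp\Big(\sum_tY_t\Big)\le e^{6M}.$$
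Conditioning in the usual forward order gives $\mathbb E\exp(\sum_t(r_t/2-Y_t))\le1$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(\frac14\sum_tr_t)\le e^{3M}$. Hence, with probability at least $1-\delta/3$,
$$\frac1k\sum_{t=k}^{2k-1}r_t\le\epsilon:=\frac{12M+4\ln(3/\delta)}{k}. \tag{12}$$

Generate $L$ candidates independently. For each one, choose $t$ uniformly from $\{k,\dots,2k-1\}$ and train the learner on $k$ uniform draws from the first $t$ examples. Given the sample, the expected error of a candidate is the left-hand side of Eq. (12). When that inequality holds, each candidate has error at most $2\epsilon$ with probability at least $1/2$. Thus some candidate does, except with probability $\delta/3$.

Select a candidate with the fewest errors on the last $k$ examples, which have not been used. Consider a candidate with error $q$ and empirical error $\hat q$ on these examples. The same two exponential inequalities give, for $u>0$,
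$$\mathbb P(\hat q>2q+u/k)\le e^{-u},\qquad\mathbb P(q>2\hat q+2u/k)\le e^{-u}.$$
Take $u=\ln(6L/\delta)$ and apply a union bound over the candidates. Except with a further probability of $\delta/3$, the selected candidate has error at most $8\epsilon+4u/k$. This is $O((M+\ln(1/\delta))/k)$. ∎

## C The Exponent Must Exceed One

**Proposition 1** *For every $c>0$ there are $D\ge1$, a convex learning problem with $\dim(\theta)\le D/\theta$ for all $\theta>0$, a distribution, a sample size $m$, and a base learner with zero training loss, such that for all sufficiently large $K$ the template satisfies*
$$\mathbb P\big(\ell(\bar\omega;z)\ge2\big)\ge\frac{cD}{m}.$$

**Proof** Fix a positive integer $r$. We choose an integer $N$ large in terms of $r$, and then an even $m$ large in terms of both. Let $Z=\{0,1,\dots,N\}$. Give each point of $[N]$ probability $2r/m$, and put the remaining probability on $0$. Set
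$$h=2^{r+3},\qquad D=2hNe^{-r},\qquad\Omega=\Big\{\omega\in\mathbb R_+^Z:\sum_z\omega(z)\le D\Big\},\qquad\ell(\omega;z)=\omega(z).$$
No member of $\Omega$ has more than $D/\theta$ coordinates of size at least $\theta$, so $\dim(\theta)\le D/\theta$.

Let $I$ be the set of points of $[N]$ that are absent from the base learner's input. The learner returns $h\mathbf 1_I$ if $|I|\le2Ne^{-r}$, and returns $\mathbf 0$ otherwise. Its output lies in $\Omega$ and its training loss is zero.

As $m\to\infty$, the counts of the points of $[N]$ in a half-sample converge to independent Poisson variables with mean $r$. The probability that $|I|>2Ne^{-r}$ can therefore be made arbitrarily small. By Markov's inequality, the conditional probability of this event given $S$ is at most $2^{-r-2}$, with probability arbitrarily close to one.

A fixed point $i\in[N]$ occurs exactly $r$ times in $S$ with probability tending to $\pi_r=e^{-2r}(2r)^r/r!$. In that case it is absent from a random half with probability tending to $2^{-r}$. So, for suitable $N$ and $m$, the conditional mean of $\omega_1(i)$ given $S$ is at least $h2^{-r-1}=4$ with probability at least $\pi_r/2$.

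By the law of large numbers, $\mathbb P(\bar\omega(i)\ge2)\ge\pi_r/4$ for all sufficiently large $K$. Using $r!\le e\sqrt r\,(r/e)^r$, we conclude that
$$\frac mD\;\mathbb P\big(\ell(\bar\omega;z)\ge2\big)\ge\frac{2rN\,\pi_r/4}{2^{r+4}Ne^{-r}}=\frac r{32}\cdot\frac{(r/e)^r}{r!}\ge\frac{\sqrt r}{32e}.$$
This exceeds $c$ when $r$ is large. ∎
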